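# The Storage Complexity of Context-Aware Online Recommendation: A Jump at Smoothness Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A context-aware recommender learns which of infinitely many courses suits each kind of student, and must keep what it has learned in storage. Hou et al. sought sublinear regret together with sublinear storage. We determine how much storage is needed for *minimax* regret. Let rewards be α-Hölder in a $d_X$-dimensional context and Lipschitz in a $d_C$-dimensional course, and let contexts arrive in an arbitrary order. Up to factors $T^{o(1)}$, the number of bits that is necessary and sufficient over $T$ rounds is

$$T^{\frac{d_X}{d_X+\alpha(d_C+2)}}\quad\text{if }\alpha\le2,\qquad\qquad T^{\frac{d_X+\alpha d_C}{d_X+\alpha(d_C+2)}}\quad\text{if }\alpha>2 .$$

The first quantity is the size of a good policy. The second is the size of the whole reward table. So the storage exponent jumps at α = 2, although the regret exponent is continuous. For i.i.d. contexts and $d_C\ge d_X$, we determine the entire regret–storage trade-off for every α, and there is no jump. The order of arrival can therefore change the required storage by a polynomial factor while leaving the minimax regret rate unchanged.

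## I. Introduction

An online course platform serves students of many backgrounds from a catalogue too large to test item by item. Hou et al. [1] model this as a bandit problem in which both students and courses are feature vectors. They divide the context space into cells and grow a tree of course regions in each cell. The trees gain one node per round, so storage is a central concern. Their distributed variant has space bound $O(T-2^z)$, where the number $2^z$ of storage units is $o(T)$. This is still of order $T$.

The question behind their work is what a recommender has to remember. It might need only a *policy*, that is, a good course for each kind of student. Or it might need the *reward table*, that is, an estimate for every kind of student and every kind of course. The experiments in [1] have $d_X=4$ and $d_C=10$. At α = 2, the two answers are then about $T^{1/7}$ and $T^{6/7}$ bits.

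We show that each answer is right in part of the range, and that they switch abruptly. Our contributions are the following.

- For α ≤ 2, we give an algorithm that attains minimax regret with policy-sized storage on every context sequence, up to logarithmic factors (Theorem 1).
- For every α > 2, we prove that any polynomial saving on the reward table causes a polynomial loss in regret (Theorem 3). The hard context sequence is deterministic and may be known in advance.
- For i.i.d. contexts and α > 2, the same algorithm attains average regret about ε with $\tilde O(\varepsilon^{-d_X/2})$ bits, down to the minimax value of ε. This is optimal when $d_C\ge d_X$ (Theorems 1 and 2).

Section II discusses earlier work and Section III sets up the model. Section IV gives the algorithm and Section V the lower bounds. Section VI combines them, and Section VII concludes. The more routine proofs are in the appendices.

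## II. Related Works

Without storage limits the problem is well understood. The trees of [1] come from the $\mathcal X$-armed bandits of [2]. Lu, Pál and Pál [3] and Slivkins [4] give optimal rates for Lipschitz contextual bandits. Hu, Kallus and Mao [5] treat higher smoothness in the context. Liu, Wang and Singh [6] exploit higher smoothness by running a misspecified linear bandit in each cell, and our estimators follow that idea.

Without contexts, storage is cheap. Liau et al. [7] obtain near-optimal regret for finitely many arms with $O(1)$ words. Zhu and Huang [8] do so for Lipschitz bandits with $O(\log T)$ bits. Running such a method in each cell is the natural solution for α ≤ 1. We claim no novelty for that range, or for the upper bound obtained by storing the whole table.

The closest lower bound is that of Lyu and Huang [9], who show that Lipschitz bandits need large memory when there are few batches. Like them, we use coarse regions containing fine alternatives, and we bound the information that crosses a boundary in time. Our learner is fully adaptive, however, and the boundaries are created by the order of the contexts.

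Our algorithm keeps a small set of options and tests random challengers, as in bounded-memory learning with experts [10], [11]. Testing on dyadic time windows is familiar from non-stationary learning [12]. The exponent $d_X/2$ is that of the entropy of convex functions [13], [14], and Lemma 3 is a variant of that phenomenon, proved with Minty's parametrization [15]. Lemma 4 uses the sampling argument of Clarkson and Shor [16].

## III. Problem Formulation

### A. System Model

In round $t=1,\dots,T$ the learner sees a context $x_t\in\mathcal X=[0,1]^{d_X}$ and recommends a course $c_t\in\mathcal C=[0,1]^{d_C}$, where $d_X,d_C\ge1$. It receives the reward $r_t=\mathbf 1\{\xi_t\le f(x_t,c_t)\}$. The $\xi_t$ are independent and uniform on $[0,1]$, and $f:\mathcal X\times\mathcal C\to[0,1]$ is unknown. General rewards in $[0,1]$ reduce to this case by randomized rounding.

A learner *uses $S$ bits* if all that it carries from one round to the next is a state in $\{0,1\}^S$. It knows $t,T,\alpha,d_X,d_C$ and has fresh randomness in each round. The lower bounds place no limit on computation within a round.

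### B. Context and Course Models

Fix α > 0 and let $q=\lceil\alpha\rceil-1$.

**Assumption 1.** For each $c$, the derivatives of $f(\cdot,c)$ of order at most $q$ are bounded by 1. Those of order $q$ are $(\alpha-q)$-Hölder with constant 1.

**Assumption 2.** For all $x,c,c'$, we have $|f(x,c)-f(x,c')|\le\|c-c'\|_\infty$.

These are standard two-sided forms of the dissimilarity conditions in [1], extended to α > 1. Contexts are *i.i.d.* if they are independent draws from an unknown distribution. They are *arbitrary* if they form any sequence fixed before the interaction.

### C. Regret and Storage

Let $f^*(x)=\max_cf(x,c)$. The regret is $\mathbb E\sum_t\big(f^*(x_t)-f(x_t,c_t)\big)$. Write $\mathcal R_{\rm iid}(T,S)\le\mathcal R_{\rm arb}(T,S)$ for its minimax values over learners with $S$ bits. Put

$$\sigma=\min\{\alpha,2\},\qquad D=d_C+d_X/\alpha,\qquad \varepsilon_T=T^{-1/(D+2)}.$$

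With unlimited storage, both minimax values are $\tilde\Theta(T\varepsilon_T)$, as Theorems 1 and 2 confirm.

**Definition 1.** The *storage exponent* $\zeta_{\rm arb}$ is the infimum of all $\zeta>0$ such that $\mathcal R_{\rm arb}(T,\lceil T^\zeta\rceil)\le T^{1+o(1)}\varepsilon_T$. The exponent $\zeta_{\rm iid}$ is defined in the same way.

Throughout, $T$ is large. The constants $C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\alpha,d_X,d_C$. A tilde also hides powers of $\log T$. "With high probability" (w.h.p.) means with failure probability at most $T^{-C}$ for a sufficiently large $C$. The counts we bound are at most $T^{O(1)}$, so such failures add $O(1)$ to their expectations.

## IV. Menus with Randomized Trials

### A. Algorithm of Course Recommendation

Each context cell keeps a short *menu* of courses. Random courses are put on *trial*, and a trial joins the menu only if it beats the menu many times.

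**Parameters.** Fix an accuracy $\varepsilon\in[\varepsilon_T,1]$ and let $\ell=\lceil\log_2T\rceil+1$. Cut $\mathcal X$ into $P=\lceil\varepsilon^{-1/\alpha}\rceil^{d_X}$ equal cubes of side $h$, called cells. Take a regular grid of $K=2^{d_C\lceil\log_2(1/\varepsilon)\rceil}$ courses. Let $B\le K$ be a power of two, and set

$$J=\log_2\frac KB,\quad M=\varepsilon^{-d_X/\sigma},\quad N_0=\lceil\varepsilon^{-2}\rceil,\quad \beta=C_1\sqrt\ell,\quad\gamma=C_2\ell\varepsilon,\quad N=\lceil C_3\ell^3N_0\rceil .$$

The constants $C_1,C_2,C_3$ are chosen large, in this order. We assume $\gamma\le1$, since otherwise regret $\tilde O(\varepsilon T)$ is trivial.

Contexts are rounded to a grid of $T^{O(1)}$ points, fine enough that $f$ changes by at most $1/T$. This changes the regret by at most 2. In this section, "context" means rounded context.

**The pool.** Draw grid courses $a_1,\dots,a_K$ that are uniform and $k_0$-wise independent, where $k_0$ is a large even multiple of $\ell$. They are the values of a random polynomial over the field with $K$ elements, so storing them takes $O(\ell^2)$ bits. For $0\le j\le J$ let

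$$A_j=\{1,\dots,B2^j\},\qquad F_j(x)=\max_{b\in A_j}f(x,a_b).$$

**Entries.** Rescale a cell to the unit cube, and let $\phi(x)$ be the vector of monomials of degree at most $q$. An *entry* of the cell holds an index $b$ and the sums $V=\mathbf I+\sum\phi(x_t)\phi(x_t)^\top$ and $m=\sum r_t\phi(x_t)$. The sums run over the rounds in which the entry is *updated*; in those rounds $a_b$ is recommended. An entry takes $O(\ell)$ bits. Its *width* and *bound* at $x$ are

$$w(x)=\beta\|\phi(x)\|_{V^{-1}},\qquad U(x)=\phi(x)^\top V^{-1}m+w(x).$$

**Windows.** For each *scale* $s\in\{0,\dots,\ell-1\}$, the successive visits to a cell are divided into *windows* of $BN2^s$ visits. One window of the top scale covers all visits.

> **Algorithm 1.** Initially, the menu of each cell has an empty entry for every index in $A_0$. In round $t$, work in the cell containing $x_t$ and evaluate all widths and bounds at $x_t$.
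>
> 1. For each window that starts now, create $B$ independent trials (none if $J=0$). A trial draws a uniform *level* $j\in\{1,\dots,J\}$ and then a uniform index $b\in A_j$. It is an empty entry with score 0. Also draw a uniform scale $s_t$, the *label* of the round.
> 2. The *leader* is the menu entry with the largest bound. Call this bound $u_t$. If the leader's width exceeds γ, recommend its course, update it, and go to step 5.
> 3. Scan the current trials of scale $s_t$ in order. Skip a trial of level $j$ if its bound is below $u_t+(5j-2)\gamma$. Otherwise, if its width exceeds γ, recommend its course, update it, and go to step 5. Otherwise, add 1 to its score and continue the scan.
> 4. Recommend the leader's course, without updating it.
> 5. For each window that ends now, move to the menu every trial with score at least $N$ whose index is not yet there. Delete the window's other trials.

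### B. Regret and Storage Analysis

The first two lemmas are proved in Appendix A.

**Lemma 1.** Each entry is updated at most $N_0$ times, and the sum of $\min\{1,w(x_t)\}$ over its updates is $O(\ell/\varepsilon)$. W.h.p., in every round, every entry of the current cell satisfies

$$f(x_t,a_b)\le U(x_t)\le f(x_t,a_b)+2w(x_t).\tag{1}$$

**Lemma 2.** W.h.p., for every context $x$ and all $0\le i\le j\le J$,

$$\#\{b\in A_j:f(x,a_b)>F_i(x)\}\le C\ell\,2^{j-i},\tag{2}$$

$$f^*(x)-F_i(x)\le g_i:=C\big(\ell/(B2^i)\big)^{1/d_C}.\tag{3}$$

From now on, fix a pool satisfying (2) and (3). The next lemma is where the threshold 2 enters.

**Lemma 3.** Let $(y_i,e_i)\in\mathcal X\times\mathcal C$ for $i=1,\dots,n$. Suppose that $f(y_i,e_i)\ge f(y_i,e_j)$ for all $i,j$, and that $f(y_i,e_i)\ge f(y_i,e_j)+\varepsilon$ whenever $i\ne j$ and $y_i,y_j$ lie in the same cell. Then $n\lesssim M$.

*Proof.* Colour the cells with $2^{d_X}$ colours so that distinct cells of one colour are at distance at least $h$. It suffices to count the points of one colour. For $i\ne j$ put $u=y_i-y_j$ and

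$$\Delta=f(y_i,e_i)-f(y_i,e_j)+f(y_j,e_j)-f(y_j,e_i).$$

Then $\Delta\ge0$, and $\Delta\ge2\varepsilon$ if $\|u\|<h$.

If α ≤ 1, then $\Delta\le2\|u\|^\alpha$. Since $h^\alpha\le\varepsilon$, the points are $h$-separated, and there are $O(M)$ of them.

If α > 1, put $p_i=\nabla_xf(y_i,e_i)$. Taylor's theorem gives a constant $C_0\ge1$ with

$$\langle p_i-p_j,u\rangle\ge\Delta-C_0\|u\|^\sigma .$$

Let $\rho=\min\{h,(\varepsilon/C_0)^{1/\sigma}\}\asymp\varepsilon^{1/\sigma}$. Put $\Lambda=2C_0\rho^{\sigma-2}\ge2$ and $z_i=y_i+p_i/\Lambda$.

- If $\|u\|\ge\rho$, then $\langle z_i-z_j,u\rangle\ge\|u\|^2-C_0\|u\|^\sigma/\Lambda\ge\|u\|^2/2$.
- If $\|u\|<\rho$, then $\langle z_i-z_j,u\rangle\ge\varepsilon/\Lambda\ge\rho^2/2$.

In both cases $\|z_i-z_j\|\ge\rho/2$. The $z_i$ lie in a bounded set, so there are $O(\rho^{-d_X})=O(M)$ of them. ∎

**Definition 2.** Let $Q$ be a cell, $j\ge1$ and $b\in A_j$. The pair $(Q,b)$ is a *record of level $j$* if $f(x,a_b)\ge F_{j-1}(x)+\varepsilon$ for some context $x\in Q$, called its witness.

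**Lemma 4.** There are $O(\ell M)$ records of each level.

*Proof.* Fix one witness for each record of level $j$. By (2), at most $d=O(\ell)$ indices of $A_j$ exceed $F_{j-1}$ at any witness. Mark each index independently with probability $1/(2d)$. Keep a record if its own index is the only marked index that exceeds $F_{j-1}$ at its witness. Each record is kept with probability at least $1/(4d)$.

At its witness, a kept record beats every kept record with a different index by at least ε. Kept records with the same index belong to different cells. So Lemma 3 applies, and at most $O(M)$ records are kept. Taking expectations proves the claim. ∎

We now bound the time it takes to discover records. Let $v_t$ be the largest value of $f(x_t,a_b)$ over the current menu. We use the following terms.

- A round is *settled* if the leader is not updated in step 2. It is *quiet* if no entry is updated.
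- A round is *offered* to a trial if the scan in step 3 reaches that trial.
- A round *needs* the level-$j$ record $(Q,b)$ if $x_t\in Q$, the smallest index attaining $F_j(x_t)$ is $b$, and $v_t<F_j(x_t)-5j\gamma$.
- A window of scale $s$ is *heavy* for a record if it contains at least $2N$ quiet rounds with label $s$ that need the record.

By (1), in settled rounds,

$$v_t\le u_t\le v_t+2\gamma.\tag{4}$$

A trial cannot change the menu before its window ends, and it acts only on rounds that carry its own label. This gives the following property.

**(P)** Fix a cell and a scale. Condition on all randomness except the draws of their trials, and order these trials by window and then by position. Then the rounds offered to a trial, and the menus in those rounds, are determined by the *earlier* draws.

**Lemma 5.** W.h.p., for every level-$j$ record and every scale, at most $L_j=\lceil C\ell^22^j\rceil$ windows are heavy.

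*Proof.* Call a trial *ripe* if it is offered at least $2N$ rounds that need the record $(Q,b)$. All $B$ trials of a heavy window are ripe. By (P), ripeness is decided before the trial's own draw. That draw equals $(j,b)$ with probability $1/(JB2^j)$. So w.h.p. the number of ripe trials before the first ripe one that draws $(j,b)$, or in total if there is none, is at most $C\ell JB2^j$.

Consider a ripe trial that draws $(j,b)$. In every offered round that needs the record, (1) and (4) give

$$U(x_t)>v_t+5j\gamma\ge u_t+(5j-2)\gamma .$$

The trial is therefore updated or scores in each such round. It is updated at most $N_0\le N$ times, so its score reaches $N$. After its window, $b$ is in the menu and the record is never needed again. A union bound finishes the proof. ∎

Let $Y_j$ count the rounds that need a level-$j$ record. Let $\mu_Q$ be the final menu size of cell $Q$, and put $\mu=\sum_Q\mu_Q$.

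**Lemma 6.** If $B=1$, or if the contexts are i.i.d., then

$$\mathbb EY_j\le C\ell^52^j(M+BP)N+C\ell^2N_0\,\mathbb E\mu,$$

where $C$ does not depend on $C_3$.

*Proof.* Adapted indicators $X_t$ with conditional means $p_t$ satisfy, w.h.p.,

$$\textstyle\sum X_t\ge\frac12\sum p_t-C\ell,\tag{5}$$

because $\exp\sum(p_t/2-X_t)$ is a supermartingale. We use (5) for all windows and records at once. We may assume $N\ge C\ell$.

*Case $B=1$.* Fix a record. Call a window *crowded* if it contains at least $8\ell N$ settled rounds that need the record. By (5), at least $3N$ of these rounds carry the window's label. At most $N_0$ of those are not quiet. So a crowded window is heavy, and there are at most $\ell L_j$ crowded windows.

Windows of scale 0 are never crowded. Hence every visit lies in a maximal uncrowded window, which is either the top window or half of a crowded one. At most $8\ell N(1+2\ell L_j)$ settled rounds therefore need the record. Sum over the $O(\ell M)$ records, and add at most $N_0\mu$ unsettled rounds.

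*Case of i.i.d. contexts.* Condition on the sequence of visited cells. Fix a cell $Q$ with $n_Q$ records of level $j$. Let $p_b(n)$ be the probability, given the past, that the $n$th visit to $Q$ needs $(Q,b)$. Menus only grow, so $p_b(n)$ is nonincreasing in $n$.

For $n\ge2L_jBN$, choose a scale whose window length τ satisfies $n/(4L_j)<\tau\le n/(2L_j)$. Consider its first $2L_j$ windows. By (5), each contains at least $p_b(n)\tau/(2\ell)-N$ rounds that carry its label and need $(Q,b)$. At least $L_j$ of these windows are not heavy for $(Q,b)$. In each of those, fewer than $2N$ such rounds are quiet.

Among the rounds with this label in these windows, at most $N_0\mu_Q+2L_jBN_0$ are not quiet. Each of them needs at most one level-$j$ record. Therefore

$$L_j\sum_b\Big(\frac{p_b(n)\tau}{2\ell}-3N\Big)\le N_0\mu_Q+2L_jBN_0,$$

which gives

$$\sum_bp_b(n)\le\frac{8\ell}{n}\Big(3L_j(n_Q+B)N+N_0\mu_Q\Big).$$

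For $n<2L_jBN$ the right side exceeds 1, so the inequality holds for all $n$. Sum over $n$ and $Q$, use $\sum_Qn_Q\lesssim\ell M$, and take expectations. ∎

**Theorem 1.** For every $\varepsilon\in[\varepsilon_T,1]$, regret $\tilde O(\varepsilon T)$ is attainable with

- **(a)** $\tilde O(\varepsilon^{-d_X/\alpha})$ bits, for α ≤ 2 and arbitrary contexts;
- **(b)** $\tilde O(\varepsilon^{-d_X/2})$ bits, for α > 2 and i.i.d. contexts;
- **(c)** $\tilde O(\varepsilon^{-D})$ bits, for every α and arbitrary contexts.

*Proof.* Take $B=1$ in (a) and $B=K$ in (c). In (b), take the least power of two that is at least $\max\{1,M/P\}$, or $K$ if that is smaller. The storage bound to be proved is $\tilde O(BP)$ in each case. If $B=K$, then $J=0$, the menus never change, and all sums over levels below are empty. Otherwise $M\le BP$ and Lemma 6 applies.

Define the *rank* of round $t$ as the least $i$ with $v_t<F_i(x_t)-5i\gamma$, if there is one. A rank is at least 1, since the menu contains $A_0$. In a round of rank $i$,

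$$F_{i-1}(x_t)-5(i-1)\gamma\le v_t<F_i(x_t)-5i\gamma .\tag{6}$$

In particular $F_i(x_t)>F_{i-1}(x_t)+\varepsilon$, so the round needs a level-$i$ record. There are thus at most $Y_i$ rounds of rank $i$.

*Menu size.* By Lemma 4, records add $O(\ell^2M)$ entries to the menus. Consider a trial $(j,b)$ in cell $Q$ such that $(Q,b)$ is not a record. If it scores in round $t$, then by (1) and (4),

$$v_t+(5j-4)\gamma\le f(x_t,a_b)<F_{j-1}(x_t)+\gamma .$$

So the round has some rank $i<j$. By (6), we also have $f(x_t,a_b)>F_{i-1}(x_t)$.

Fix a round of rank $i$. By (2), a fresh draw $(j,b)$ satisfies both $j>i$ and $f(x_t,a_b)>F_{i-1}(x_t)$ with probability at most $C\ell/(B2^i)$. By (P), this bound applies to each trial and each round offered to it. A round is offered to at most $B$ trials, and joining the menu takes $N$ scores. Hence

$$\mathbb E\mu\le BP+C\ell^2M+\frac{C\ell}N\sum_{i=1}^J2^{-i}\,\mathbb EY_i\le C\ell^7BP+\frac{C\ell^3N_0}{N}\,\mathbb E\mu .$$

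For large $C_3$ the last coefficient is at most $1/2$. Thus $\mathbb E\mu\lesssim\ell^7BP$.

*Regret against the menu.* The recommended entry always has bound at least $u_t\ge v_t$. By (1), $v_t-f(x_t,c_t)$ is at most $2\min\{1,w(x_t)\}$, where $w$ is the width of that entry. In quiet rounds this is at most $2\gamma$. At most $2T/N+(\ell+1)BP$ entries are ever created. By Lemma 1,

$$\mathbb E\sum_t\big(v_t-f(x_t,c_t)\big)=\tilde O(\varepsilon T+BP/\varepsilon).$$

*Regret of the menu.* By (3) and (6), $f^*(x_t)-v_t\le g_{i-1}+5J\gamma$ in a round of rank $i$. In a round without a rank, it is at most $g_J+5J\gamma=\tilde O(\varepsilon)$. Lemma 6 now gives $\mathbb EY_i=\tilde O(2^iBP/\varepsilon^2)$. Since $d_C\ge1$,

$$B2^ig_{i-1}\lesssim\ell\,(B2^i)^{1-1/d_C}\le\ell K\varepsilon .$$

So $\mathbb E\sum_t(f^*(x_t)-v_t)=\tilde O(\varepsilon T+KP/\varepsilon)$. As $KP/\varepsilon\lesssim\varepsilon^{-D-1}\le\varepsilon T$, the total regret is $\tilde O(\varepsilon T)$.

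*A hard storage limit.* Cap the total menu size at twice the above bound on $\mathbb E\mu$. When the cap would be exceeded, erase everything and restart with fresh randomness. The remaining contexts are again a fixed sequence, or again i.i.d. Each run therefore overflows with conditional probability at most $1/2$ and has conditional expected regret $\tilde O(\varepsilon T)$. The expected number of runs is at most 2. Besides the menus, the state holds the pool, $P$ counters and at most $\ell BP$ trials. ∎

*Remark 1.* A cell of side $\varepsilon^{1/\alpha}$ is a region on which one regression describes a course. An average cell contains $\tilde O(M/P)$ records. For α ≤ 2 this number is polylogarithmic, so the learner can afford to search the catalogue again for each record. For α > 2 it can be polynomial, and one search must serve many records. I.i.d. contexts interleave the records, which lets $B$ trials run in parallel. The next section shows that an unfavourable order prevents this.

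## V. Lower Bounds on Storage

### A. Independent Contexts

We need the following form of a standard change-of-measure argument [17]. It and Theorem 2 are proved in Appendix B.

**Lemma 7.** Fix a learner, a context sequence and a context $z$. Let $\Omega_1,\dots,\Omega_H$ be disjoint sets of context–course pairs, with $H\ge8$. Let $f_0,\dots,f_H$ take values in $[1/4,3/4]$. At the contexts that occur, suppose that $|f_s-f_0|\le\varepsilon$ on $\Omega_s$ and that $f_s=f_0$ elsewhere. Put $n_0=H/(200\varepsilon^2)$. Let η be the probability under $f_0$ that more than $n_0$ rounds fall in $\bigcup_s\Omega_s$.

Then, for uniformly random $s\in\{1,\dots,H\}$ and under $f_s$, with probability at least $3/4-\eta$, at least half of the rounds with context $z$ fall outside $\Omega_s$.

**Theorem 2.** Let $d_0=0$ if α ≤ 2, and let $d_0=\min\{d_X,d_C\}$ if α > 2. Put $D_0=d_0/2+(d_X-d_0)/\alpha$. For all $S\ge1$,

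$$\mathcal R_{\rm iid}(T,S)\gtrsim T\varepsilon_T+TS^{-1/D_0}.$$

### B. Contexts in Arbitrary Order

**Theorem 3.** Let α > 2 and $\nu=\dfrac{1-2/\alpha}{D(D+2)(d_X+4)}$. For $1\le S\le\varepsilon_T^{-D}$,

$$\mathcal R_{\rm arb}(T,S)\gtrsim T\varepsilon_T\left(\frac{\varepsilon_T^{-D}}{S}\right)^{\nu}.$$

In the construction, the contexts drift along one coordinate. Some groups of courses rise to the top and fall again, while others keep a constant reward. At any one context, a group that is about to peak looks like a constant group. Telling them apart requires remembering how the groups looked earlier. A learner that cannot do so must search the constant groups again and again.

We use the following bump functions. Fix a smooth $\varphi:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals 1 on $[1/4,3/4]$. For a cube Γ, let $\varphi_\Gamma$ be the product of copies of φ rescaled to the sides of Γ. It equals 1 on the *core* of Γ, the concentric cube of half the side. In dimension zero, $\varphi_\Gamma=1$.

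Suppose that, for some $\rho\le1$, a function of $x$ has derivatives of each order $r\le q+1$ bounded by $C\rho^{\alpha-r}$. Then a small constant multiple of it satisfies the bounds in Assumption 1.

*Proof of Theorem 3.* Let $\theta=1-2/\alpha>0$. An integer $k\ge3$ and an accuracy ε will be chosen in Step 5. Put $\delta=k^2\varepsilon$.

**Step 1: the instance.** Cut $\mathcal X$ into $P'=\lceil\delta^{-1/\alpha}\rceil^{d_X}$ equal cubes of side λ, called *blocks*. In the core of each block $Q$, choose $k$ values of the first coordinate at spacing $\lambda/(2k)$, called *columns*. Let $y_Q(x)$ be the affine function of the first coordinate that equals $j$ on column $j$.

Project the core onto the other coordinates, and cut the projection into $R=\lceil k^{2/\alpha}\rceil^{d_X-1}$ equal cubes, called *rows*. Their side is of order $\varepsilon^{1/\alpha}$. The *test context* $z=(Q,\Gamma,j)$ lies in column $j$ at the centre of row Γ. There are $Z=P'Rk$ test contexts.

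Cut $\mathcal C$ into $G=\lceil1/\delta\rceil^{d_C}$ equal cubes, called *groups*. Cut the core of each group into $H=k^{2d_C}\ge8$ equal cubes, called *slots*. Their side is of order ε. Step 5 will ensure that

$$\delta\le1,\qquad Rk\le G/2,\qquad Z\le T.\tag{7}$$

Make the following random choices independently in each block $Q$. Give its $Rk$ test contexts distinct, uniformly random *host* groups $g_z$. For each $z$, draw a uniform slot $s_z$ of $g_z$ and a fair bit $\omega_z\in\{0,1\}$. The remaining groups are *free* in $Q$.

Each group $g$ gets a *profile* $\pi_{Q,g}$, which is a function of $y$. The host of $(Q,\Gamma,j)$ gets the profile $(y-j)^2$, called *peak $j$*. Each free group independently gets

- peak $j$ with probability $1/(2k)$, for $j=1,\dots,k$;
- the constant $d^2$ with probability $q_d$, for $d=0,\dots,k-1$.

Here the $q_d$ are proportional to $1/(1+d^2)$ and sum to $1/2$, so $q_d\ge1/(6(1+d^2))$. For a small constant κ, define

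$$f(x,c)=\frac12+\kappa\varepsilon\sum_Q\varphi_Q(x)\Big[-\sum_g\varphi_g(c)\,\pi_{Q,g}(y_Q(x))+\frac12\sum_{z=(Q,\Gamma,j)}\omega_z\,\varphi_\Gamma(x)\,\varphi_{s_z}(c)\Big],$$

where $\varphi_\Gamma$ ignores the first coordinate.

For fixed $c$ and $Q$, each inner sum has at most one nonzero term. The profile terms have size $O(\delta)$ and vary on scale $\delta^{1/\alpha}$ in $x$ and δ in $c$. The slot terms have size $O(\varepsilon)$ and vary on scales of order at least $\varepsilon^{1/\alpha}$ in $x$ and ε in $c$. So for small κ, Assumptions 1 and 2 hold and $1/4\le f\le3/4$.

The context sequence consists of $k$ *sweeps*. Sweep $i$ presents each test context of column $i$, over all blocks and rows, $\lfloor T/Z\rfloor$ times. Any remaining rounds come last and are ignored.

Call $\pi_{Q,g}(i)$ the *depth* of $g$ in column $i$. At a test context $z$, its own host has depth 0, and the other hosts of its row have depth at least 1. This gives two facts.

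- **(F1)** If $\omega_z=1$, every course outside $s_z$ has regret at least $\kappa\varepsilon/2$ at $z$.
- **(F2)** Every course in the core of a group of depth $d^2$ has regret at least $\kappa\varepsilon d^2/2$ at $z$.

We may assume that the regret, averaged over the instance, is at most $\kappa\varepsilon T$. We show that it is then at least $\kappa\varepsilon T/32$.

**Step 2: the search budget.** Let $n_{Q,\Gamma,i,g}$ count the recommendations in the core of $g$ at the context $(Q,\Gamma,i)$. For $z=(Q,\Gamma,j)$ put

$$\Phi_z=\sum_{i=1}^k\big(1+(i-j)^2\big)\sum_{g:\ \pi_{Q,g}(i)=(i-j)^2}n_{Q,\Gamma,i,g}.$$

A recommendation at depth $d^2$ is counted for at most two $z$, each time with weight $1+d^2$. By (F2) and the assumed regret bound,

$$\sum_z\mathbb E\Phi_z\le2T+4T=6T.\tag{8}$$

**Step 3: a small state cannot direct the search.** Let $n_0=H/(200\varepsilon^2)$. For $z=(Q,\Gamma,j)$, call a group *searched* if $\sum_in_{Q,\Gamma,i,g}>n_0$. Let $X_z$ be the number of searched free groups with peak $j$.

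Let $\mathcal V_i$ consist of all triples $(g_z,s_z,\omega_z)$ and all depths in column $i$, over all blocks. It determines the mean rewards in sweep $i$. Let $\Pi_i$ be the courses and rewards of that sweep, and put

$$I_{i,Q,g}=I(\pi_{Q,g};\Pi_i\mid\mathcal V_i),$$

measured in nats. Given $\mathcal V_i$, the profiles are independent, and $\Pi_i$ depends on them only through the $S$-bit state at the start of the sweep. Hence, for every $i$,

$$\sum_{Q,g}I_{i,Q,g}\le S.\tag{9}$$

For laws $\mathsf P,\mathsf Q$ and a function ψ with values in $[0,1]$, the variational formula for relative entropy gives

$$\mathbb E_{\mathsf P}\psi\le \mathrm{KL}(\mathsf P\|\mathsf Q)+\log\mathbb E_{\mathsf Q}e^\psi\le \mathrm{KL}(\mathsf P\|\mathsf Q)+2\,\mathbb E_{\mathsf Q}\psi .$$

Condition on $\mathcal V_i$ and let $g$ be free. Take $\mathsf P$ to be the joint law of $(\pi_{Q,g},\Pi_i)$, take $\mathsf Q$ to be the product of its marginals, and let

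$$\psi=\mathbf 1\{\pi_{Q,g}\text{ is peak }j\}\cdot\min\{1,n_{Q,\Gamma,i,g}/n_0\}.$$

The conditional probability of peak $j$ is zero unless $g$ has depth $(i-j)^2$ in column $i$. In that case it is at most

$$\frac{1/(2k)}{q_{|i-j|}}\le\frac{3\,(1+(i-j)^2)}k .$$

The sum of ψ over all $i$ and all free $g$ is at least $X_z$. Therefore

$$\mathbb EX_z\le\frac{6\,\mathbb E\Phi_z}{kn_0}+\sum_{i,g}I_{i,Q,g}.\tag{10}$$

**Step 4: the host is rarely searched.** Let $\eta_z$ be the probability that $g_z$ is searched, given $\omega_z=0$. Let $\mathcal G_z$ consist of $g_z$ and the free groups of $Q$ with peak $j$.

Condition on $\omega_z=0$, on all profiles, and on the triples of the other test contexts. This determines both $f$ and $\mathcal G_z$. The host $g_z$ is then uniform on $\mathcal G_z$ and independent of the interaction.

By (7), $|\mathcal G_z|-1$ is binomial with mean at least $G/(4k)$. By Chebyshev's inequality, $|\mathcal G_z|<G/(8k)$ has probability at most $16k/G$. Also $\mathbb E[X_z\mid\omega_z=0]\le2\,\mathbb EX_z$. Thus

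$$\eta_z\le\frac{16k}G+\frac{8k}G\,(1+2\,\mathbb EX_z).$$

Averaging over $z$ and using (8), (9) and (10), we obtain

$$\bar\eta:=\frac1Z\sum_z\eta_z\lesssim\frac kG+\frac T{ZGn_0}+\frac{k^2S}{P'G}.\tag{11}$$

Fix $z$, and condition on the whole instance except $s_z$ and $\omega_z$. Apply Lemma 7 with $f_0$ the reward function for $\omega_z=0$. Take $\Omega_s$ to be the product of the test contexts in the row of $z$ with slot $s$ of $g_z$. Average over the conditioning. By (F1), the expected regret at $z$ is at least

$$\frac12\Big(\frac34-\eta_z\Big)\frac{\lfloor T/Z\rfloor}2\cdot\frac{\kappa\varepsilon}2 .$$

If $\bar\eta\le1/4$, the sum over $z$ is at least $\kappa\varepsilon T/32$.

**Step 5: parameters.** For small constants $\kappa_1,\kappa_2\in(0,1)$, set

$$k=\Big\lfloor\kappa_2\big(\varepsilon_T^{-D}/S\big)^{\frac1{D(d_X+4)}}\Big\rfloor,\qquad\varepsilon=\kappa_1\varepsilon_Tk^{\theta/(D+2)}.$$

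If $k<3$, then $\varepsilon_T^{-D}/S$ is bounded and Theorem 2 gives the claim. Otherwise, we have $Z\ge\varepsilon^{-d_X/\alpha}k^\theta$ and $GH\ge\varepsilon^{-d_C}$, so

$$\frac T{ZGn_0}\le200\,T\varepsilon^{D+2}k^{-\theta}=200\,\kappa_1^{D+2}.$$

Moreover $\delta\le k^3\varepsilon_T\le\kappa_2$. Since $3D+2\le D(d_X+4)$,

$$\frac kG\le\frac{Rk}G\le k^{d_X+3}\varepsilon_T\le\kappa_2,\qquad\frac{k^2S}{P'G}\le k^{3D+2}S\varepsilon_T^D\le\kappa_2 .$$

Finally, $Z\le P'G\lesssim\varepsilon_T^{-D}=o(T)$. So (7) holds, and (11) gives $\bar\eta\le1/4$ for small $\kappa_1,\kappa_2$. The regret is at least a constant times $T\varepsilon_Tk^{\theta/(D+2)}$, which is the stated bound. ∎

*Remark 2.* The factor $k^\theta$ is the number of times the best group changes across one regression cell. It grows with $k$ exactly when α > 2. We do not claim that the exponent ν is sharp. The storage level $\varepsilon_T^{-D}$ at which the loss begins is sharp up to logarithmic factors, by Theorem 1(c).

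## VI. Storage Complexity

**Theorem 4.** For all α > 0 and $d_X,d_C\ge1$,

$$\zeta_{\rm arb}=\begin{cases}\dfrac{d_X}{d_X+\alpha(d_C+2)},&\alpha\le2,\\[3mm]\dfrac{d_X+\alpha d_C}{d_X+\alpha(d_C+2)},&\alpha>2.\end{cases}$$

If α ≤ 2 or $d_C\ge d_X$, then for every $S\ge1$,

$$\mathcal R_{\rm iid}(T,S)=\tilde\Theta\Big(T^{\frac{d_X+\alpha(d_C+1)}{d_X+\alpha(d_C+2)}}+T\,S^{-\min\{\alpha,2\}/d_X}\Big).\tag{12}$$

If α ≤ 2, then (12) also holds for $\mathcal R_{\rm arb}$.

*Proof.* In the stated cases $D_0=d_X/\sigma$, so the lower bound in (12) is Theorem 2. For the upper bound, apply Theorem 1(a) or (b) with $\varepsilon=\max\{\varepsilon_T,(\ell^C/S)^{\sigma/d_X}\}$. If this value exceeds 1, recommending a fixed course suffices.

The value of $\zeta_{\rm arb}$ for α ≤ 2 follows from (12). For α > 2, Theorem 1(c) gives $\zeta_{\rm arb}\le D/(D+2)$. If $\zeta<D/(D+2)$, then by Theorem 3 the regret with $\lceil T^\zeta\rceil$ bits exceeds $T\varepsilon_T$ by a positive power of $T$. So $\zeta_{\rm arb}=D/(D+2)$. ∎

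Table I compares these exponents with the bounds stated in [1] under that paper's assumptions.

**Table I. Theoretical comparison (exponents of $T$).**

| Source | Smoothness | Contexts | Regret | Storage | Matching storage lower bound |
|---|---|---|---|---|---|
| RHT, DSRHT [1] | as in [1] | i.i.d. | $\frac{D+2}{D+3}$ | $1$ | none |
| Theorem 1(a) | α ≤ 2 | i.i.d. or arbitrary | $\frac{D+1}{D+2}$ | $\frac{d_X/\alpha}{D+2}$ | Theorem 2 |
| Theorem 1(b) | α > 2 | i.i.d. | $\frac{D+1}{D+2}$ | $\frac{d_X/2}{D+2}$ | Theorem 2, if $d_C\ge d_X$ |
| Theorem 1(c) | α > 2 | arbitrary | $\frac{D+1}{D+2}$ | $\frac{D}{D+2}$ | Theorem 3 |

*Remark 3.* The jump does not mean that smoother problems are harder. For α > 2, a learner can still use the algorithm for α = 2 and obtain its regret and storage bounds. Theorem 3 says that collecting the *full* statistical benefit of the extra smoothness requires essentially the whole table.

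## VII. Conclusion

For contexts in arbitrary order, we have determined the storage exponent of minimax-optimal recommendation for every smoothness and all dimensions. Policy-sized storage suffices up to smoothness two, and table-sized storage is necessary beyond it. With i.i.d. contexts and $d_C\ge d_X$, policy-sized storage suffices at every smoothness.

Two questions for α > 2 remain open. For i.i.d. contexts with $d_C<d_X$, our results only place $(D+2)\zeta_{\rm iid}$ between $D_0$ and $\min\{d_X/2,D\}$. For arbitrary contexts, we have not determined the exact regret below the storage threshold.

## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We use two results of Abbasi-Yadkori, Pál and Szepesvári [18, Lemma 11 and Theorem 1]. Let $V_n=\mathbf I+\sum_{i\le n}\phi_i\phi_i^\top$. First,

$$\sum_{i\le n}\min\{1,\|\phi_i\|^2_{V_{i-1}^{-1}}\}\le2\log\det V_n .$$

Second, let the $\phi_i$ be predictable and let the $\eta_i$ be conditionally centred and 1-sub-Gaussian. Then with probability at least $1-p$, for all $n$,

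$$\Big\|\sum_{i\le n}\eta_i\phi_i\Big\|^2_{V_n^{-1}}\le\log\det V_n+2\log(1/p).$$

For our entries $\log\det V\lesssim\ell$. By the first result, the sum of $\min\{1,w^2\}$ over an entry's updates is at most $C\beta^2\ell$. Each term is at least $\gamma^2$, so for large $C_2$ there are at most $N_0$ updates. The Cauchy–Schwarz inequality then bounds the sum of $\min\{1,w\}$ by $O(\ell/\varepsilon)$.

By Taylor's theorem, there is a vector ϑ with $\|\vartheta\|\le C$ and $|f(x,a_b)-\phi(x)^\top\vartheta|\le C\varepsilon$ on the cell. The rewards used by the entry are therefore $\phi_i^\top\vartheta+\eta_i+e_i$, where $\eta_i$ is centred noise and $|e_i|\le C\varepsilon$. The term $e_i$ includes the effect of rounding the context. We have

$$V^{-1}m-\vartheta=V^{-1}\Big(\sum\eta_i\phi_i+\sum e_i\phi_i-\vartheta\Big).$$

In the $V^{-1}$-norm, the first term in parentheses is $O(\sqrt\ell)$ w.h.p. The second is at most $(\sum e_i^2)^{1/2}\le C\varepsilon\sqrt{N_0}=O(1)$, and the third is $O(1)$. Hence

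$$|\phi(x)^\top V^{-1}m-f(x,a_b)|\le C\sqrt\ell\,\|\phi(x)\|_{V^{-1}}+C\varepsilon .$$

Since $\|\phi(x)\|\ge1$ and $\|V\|\lesssim N_0$, we have $\|\phi(x)\|_{V^{-1}}\gtrsim\varepsilon$. So the right side is at most $w(x)$ for large $C_1$. A union bound over the $T^{O(1)}$ entries gives (1). ∎

*Proof of Lemma 2.* Let $k_0\ge4$ be even, and let $X$ be a sum of $k_0$-wise independent variables in $[0,1]$ with mean $\bar X$. Bellare and Rompel [19] show that

$$\Pr(|X-\bar X|\ge A)\le8\big((k_0\bar X+k_0^2)/A^2\big)^{k_0/2}.$$

If $\bar X\ge8k_0$, it follows that $0<X<2\bar X$ with probability at least $1-8\cdot2^{-k_0}$.

Fix $x,i,j$ and let $\rho=8k_0/(B2^i)$. If $\rho\ge1$, both claims are trivial. Otherwise, let $E$ be the set of the $\rho K$ best grid courses at $x$, with ties broken in a fixed way. W.h.p. some index of $A_i$ has its course in $E$, and fewer than $16k_02^{j-i}$ indices of $A_j$ do. Every grid course better than $F_i(x)$ then lies in $E$, which proves (2).

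At least $\rho K$ grid courses lie within distance $C\rho^{1/d_C}$ of an optimal course. By Assumption 2, every course in $E$ therefore has value at least $f^*(x)-C\rho^{1/d_C}$. This proves (3). Take a union bound over $x,i,j$. ∎

## Appendix B. Proofs of Lemma 7 and Theorem 2

*Proof of Lemma 7.* Stop the interaction as soon as more than $n_0$ rounds have fallen in $\bigcup_s\Omega_s$, before the last reward is revealed. Let $E_s$ be the event that it is never stopped and that at most half of the rounds with context $z$ fall in $\Omega_s$. At most one $s$ can take more than half of these rounds. So under $f_0$, the average probability of $E_s$ is at least $1-\eta-1/H\ge7/8-\eta$.

Bernoulli laws with means in $[1/4,3/4]$ that differ by at most ε have divergence at most $16\varepsilon^2/3$. By the chain rule, the divergence from the stopped law under $f_0$ to the stopped law under $f_s$ is, on average over $s$, at most $16\varepsilon^2n_0/(3H)<1/32$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/8$. ∎

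*Proof of Theorem 2.* Below, κ is a small constant chosen so that Assumptions 1 and 2 hold and $1/4\le f\le3/4$.

*The term $T\varepsilon_T$.* Let $\varepsilon=\kappa_1\varepsilon_T$ for a small constant $\kappa_1$. Cut $\mathcal X$ into $P=\lceil\varepsilon^{-1/\alpha}\rceil^{d_X}$ equal cubes $Q$, and let the contexts be uniform on their centres. Cut $\mathcal C$ into $H=\lceil1/\varepsilon\rceil^{d_C}$ equal cubes. For each $Q$, choose one of them, $s_Q$, uniformly and independently. Put

$$f(x,c)=\frac12+\kappa\varepsilon\sum_Q\varphi_Q(x)\varphi_{s_Q}(c).$$

Let $T_Q$ count the visits to $Q$. Condition on the contexts and on the choices for the other cubes. If $T_Q\le n_0$, then Lemma 7 applies with $\eta=0$, and the expected regret in $Q$ is at least $3\kappa\varepsilon T_Q/8$. For small $\kappa_1$,

$$\mathbb E\big[T_Q\mathbf 1\{T_Q>n_0\}\big]\le\frac{\mathbb ET_Q^2}{n_0}\le\frac TP\cdot\frac{1+T/P}{n_0}\le\frac T{2P}.$$

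The total regret is therefore at least $3\kappa\varepsilon T/16$.

*The term $TS^{-1/D_0}$.* Let $\varepsilon=(8S)^{-1/D_0}$. Write $x=(x',x'')$, where $x'$ consists of the first $d_0$ coordinates, and let $c'$ be the first $d_0$ coordinates of $c$. Cut the range of $x'$ into cubes of side $\rho=1/\lceil\varepsilon^{-1/2}\rceil$. Cut the range of $x''$ into cubes of side $1/\lceil\varepsilon^{-1/\alpha}\rceil$.

Let the contexts be uniform on the pairs of centres $z=(z',z'')$. There are at least $\varepsilon^{-D_0}=8S$ of them. Write $\Gamma_z$ for the cube with centre $z''$, and draw independent uniform signs $\omega_z$.

If $d_0=0$, let $c^{(1)}$ be the first coordinate of $c$ and put

$$f(x,c)=\frac12+\kappa\varepsilon\sum_z\omega_z\varphi_{\Gamma_z}(x)\big(c^{(1)}-\tfrac12\big).$$

A course has regret at least $\kappa\varepsilon/2$ at $z$ unless $c^{(1)}-\frac12$ has sign $\omega_z$.

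If $d_0\ge1$, let $o_z$ be $z'$ shifted by $\omega_z\rho/4$ in the first coordinate, and put

$$f(x,c)=\frac12+\kappa\Big[-\|x'-c'\|^2+\frac\rho2\sum_z\varphi_{\Gamma_z}(x'')\Big(\frac\rho4-\|c'-o_z\|\Big)_+\Big].$$

At the context $z$, the bracket equals $\rho^2/16$ when $c'=o_z$. It is at most 0 when $\|c'-o_z\|\ge\rho/4$, because every other bump active at $z$ has height $\rho^2/8$ and lies at distance at least $\rho/2$ from $z'$. So a course has regret at least $\kappa\rho^2/16\gtrsim\varepsilon$ unless the first coordinate of $c'-z'$ has sign $\omega_z$.

In both cases, a recommendation at $z$ yields a guess of $\omega_z$, and a wrong guess costs order ε. The state $W_t$ at the start of round $t$ has $S$ bits, so $\sum_zI(\omega_z;W_t)\le S$ bits. This is at most $1/8$ bit per context on average. The context $x_t$ is independent of $W_t$ and the signs. By Fano's inequality and concavity of entropy, the guess is wrong with probability at least $1/4$ in every round. The regret is therefore $\gtrsim\varepsilon T$. ∎
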